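# One Parameter or Two: Sharp Error Bounds for Slow-Fast Marginal Likelihood Estimation in Strongly Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The slow-fast Langevin system of Akyildiz, Ottobre and Souttar estimates the maximiser of a marginal likelihood by running the latent variables $1/\epsilon$ times faster than the parameter, which carries noise at inverse temperature $\beta$. We determine, up to universal constants, the worst-case stationary mean square error of this continuous-time system over all models whose negative joint log-likelihood is $\mu$-strongly convex with $L$-Lipschitz gradient. For $\epsilon\le1$ and $\kappa=L/\mu\ge5$, it is $(1/\beta+\epsilon)/\mu$ for a scalar parameter and $d_\theta(1/\beta+\min\{1,\epsilon\kappa\})/\mu$ for a parameter of dimension $d_\theta\ge2$. The upper bounds hold for any number of latent variables. Thus one parameter can be estimated with an error that does not depend on the smoothness of the model, while two can require $\epsilon\ll1/\kappa$. The obstruction is a bias, and it is also present in the Euler scheme. In the worst case, accelerating one latent chain by a factor $N$ is as accurate as using $N$ particles when $d_\theta=1$, and loses a factor $\min\{\kappa,N\}$ otherwise.

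## 1 Introduction

In maximum marginal likelihood estimation (MMLE), the gradient of the objective is an expectation under the posterior law of the latent variables. Diffusion-based methods approximate this expectation while the parameter is moving. Particle gradient descent (PGD) [10] and the interacting particle Langevin algorithm (IPLA) [2] average over $N$ latent chains. The Slow-Fast Langevin Algorithm (SFLA) of Akyildiz, Ottobre and Souttar [1] keeps a single chain and accelerates it by a factor $1/\epsilon$.

The main theorem of [1] bounds the squared weak error of the underlying diffusion by a multiple of $\epsilon$, a multiple of $1/\beta$ and an exponentially small transient. It assumes that the negative joint log-likelihood $U$ is strongly convex with Lipschitz gradient. It also needs bounded third derivatives, a growth condition, and a weak coupling condition, under which the convexity in the parameter dominates the mixed derivatives. The constant in front of $\epsilon$ is not specified.

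This leaves open how small $\epsilon$ has to be. The experiments in [1] take $\epsilon=1/N$, so that SFLA and PGD use the same number of gradient evaluations, and the two methods then behave similarly. We ask whether this correspondence holds throughout the strongly convex class.

**Contributions.** We find the worst-case stationary mean square error in terms of $\epsilon$, $\beta$, $\mu$, $L$ and $d_\theta$, assuming only strong convexity and a Lipschitz gradient.

- For $d_\theta\ge2$ we construct a model with Gaussian posteriors whose squared bias, for large $\beta$, is of order $(d_\theta/\mu)\min\{1,\epsilon\kappa\}$. We prove a matching upper bound for every model in the class.
- For $d_\theta=1$ we prove that there is no such example, however stiff or high-dimensional the latent part may be. The contribution of $\epsilon$ is at most $C\epsilon/\mu$, with $C$ universal. This is the main technical result.
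- We deduce the sharp worst-case error of the system with $N$ accelerated particles, whose study is proposed in [1, Section 4.1.2].

Section 2 fixes the setting. Section 3 states the results and compares them with earlier work. Section 4 contains the assumptions and the upper bounds, and Section 5 the examples. The lemmas are proved in the appendices.

## 2 Background

### 2.1 Problem definition

The data $y$ are fixed, and $U(\theta,x)=-\log p_\theta(x,y)$ for $\theta\in\mathbb R^{d_\theta}$ and $x\in\mathbb R^{d_x}$. We seek the minimiser $\theta^\star$ of
$$G(\theta)=-\log\int e^{-U(\theta,x)}\,dx .$$
If $U$ is $\mu$-strongly convex then so is $G$, by the Prékopa–Leindler inequality [1, Appendix A]. In particular $\theta^\star$ is unique.

### 2.2 The slow-fast system

For $\epsilon\in(0,1]$ and $\beta\in(0,\infty]$, the system of [1] is
$$d\theta_t=-\nabla_\theta U(\theta_t,X_t)\,dt+\sqrt{2/\beta}\,dW^0_t,\qquad dX_t=-\frac1\epsilon\nabla_xU(\theta_t,X_t)\,dt+\sqrt{2/\epsilon}\,dW^1_t, \tag{1}$$
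with independent Brownian motions $W^0,W^1$. SFLA is its Euler–Maruyama scheme with step size $\delta$.

Under our assumptions (1) has a unique invariant law. We study the error under that law,
$$R(U;\epsilon,\beta)=\mathbb E|\theta-\theta^\star|^2 .$$
Throughout, $c$ and $C$ denote positive universal constants whose values may change. They depend on nothing, not even the dimensions. We write $A\asymp B$ if $cB\le A\le CB$.

## 3 Main results

Let $\mathcal U(\mu,L,d_\theta)$ be the class of potentials, with $d_x$ arbitrary, that are $\mu$-strongly convex and have $L$-Lipschitz gradient (Assumptions 1 and 2 in Section 4.1). Put $\kappa=L/\mu$. Theorem 1 gives upper bounds, Theorem 2 gives a lower bound, and Theorem 3 combines them.

**Theorem 1.** *Let $U\in\mathcal U(\mu,L,d_\theta)$, $\epsilon\in(0,1]$ and $\beta\in(0,\infty]$.*

*(i) For every $d_\theta$,*
$$R(U;\epsilon,\beta)^{1/2}\le\sqrt{d_\theta/\mu}\,\Big(\beta^{-1/2}+2\min\{1,\epsilon\kappa\}^{1/2}\Big).$$

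*(ii) If $d_\theta=1$ then, whatever the values of $L$ and $d_x$,*
$$R(U;\epsilon,\beta)^{1/2}\le\mu^{-1/2}\big(\beta^{-1/2}+C\epsilon^{1/2}\big).$$

*Moreover, if (1) starts at $z_0$ and $z^\dagger$ minimises $U$, then for all $t\ge0$,*
$$\big(\mathbb E|\theta_t-\theta^\star|^2\big)^{1/2}\le R(U;\epsilon,\beta)^{1/2}+e^{-\mu t}\Big(|z_0-z^\dagger|+\sqrt{(d_\theta/\beta+d_x)/\mu}\Big). \tag{2}$$

For Lipschitz $f$ we have $|\mathbb Ef(\theta_t)-f(\theta^\star)|^2\le\operatorname{Lip}(f)^2\,\mathbb E|\theta_t-\theta^\star|^2$. Theorem 1 therefore yields an estimate of the type in [1, Theorem 1] without the third derivative, growth and weak coupling conditions. The latent dimension appears only in the transient.

The next result shows that part (ii) fails as soon as there is a second parameter.

**Theorem 2.** *Let $d_\theta\ge2$, $\kappa\ge5$ and $\epsilon\in(0,1]$. There is $U\in\mathcal U(\mu,L,d_\theta)$, with Gaussian posteriors, such that for every $\beta\in(0,\infty]$ the invariant law of (1) satisfies*
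$$|\mathbb E\theta-\theta^\star|\ge\sqrt{d_\theta/\mu}\,\Big(\tfrac1{600}\min\{1,\epsilon\kappa\}^{1/2}-\sqrt{2/\beta}\Big).$$
*The same inequality holds under the invariant law of SFLA for every $\delta\le\epsilon/(5\mu)$.*

Since this is a bound on the bias, averaging the iterates does not remove the error.

**Theorem 3.** *For all $\kappa\ge5$, $\epsilon\in(0,1]$ and $\beta\in(0,\infty]$,*
$$\sup_{U\in\mathcal U(\mu,L,d_\theta)}R(U;\epsilon,\beta)\asymp\frac{d_\theta}{\mu}\Big(\frac1\beta+r\Big),\qquad r=\begin{cases}\epsilon,&d_\theta=1,\\ \min\{1,\epsilon\kappa\},&d_\theta\ge2.\end{cases} \tag{3}$$

The potential used for Theorem 2 has a discontinuous Hessian. The failure at $\epsilon\kappa\asymp1$ does not depend on this feature.

**Proposition 1.** *For every $\epsilon\in(0,1]$ there is a smooth $U\in\mathcal U(1/2,4/\epsilon,2)$, with $d_x=1$ and all partial derivatives of order at least three bounded by $1$, for which the invariant law of (1) satisfies $|\mathbb E\theta-\theta^\star|\ge c-2\beta^{-1/2}$ for every $\beta$.*

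**Note 1.** Two comments on the scope of these results.

- The averaged dynamics $d\bar\theta=-\nabla G(\bar\theta)dt+\sqrt{2/\beta}\,dW^0$ has stationary mean square error at most $d_\theta/(\beta\mu)$. By Theorem 2, a weak averaging estimate for Lipschitz test functions that is uniform in time, in $\beta$ and over $\mathcal U(\mu,L,d_\theta)$, with $d_\theta\ge2$ and $\kappa\ge5$, has order at most $1/2$ in $\epsilon$. This does not conflict with the order one estimate in [1, Proposition 2], whose additional assumptions our examples do not satisfy.
- Our upper bounds concern the diffusion (1). We prove no upper bound on the discretisation error, and we do not compute the constant in Theorem 1(ii).

### 3.1 Relation to literature

The analysis in [1] rests on the uniform-in-time averaging theorem of [8]. Further uniform-in-time results are given in [13, 17] and, for persistent contrastive divergence, in [16]. Kassing and Miwa [9] obtain strong order $1/2$ on bounded time windows, allowing degenerate noise. Stoltz and Vanden-Eijnden [14] expand the invariant law of a two-temperature system in the scale separation. These works establish rates for a given system, with constants that depend on its coefficients. We are not aware of an earlier bound that is independent of both the Lipschitz constant and the fast dimension, or of a matching lower bound in terms of the condition number.

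In constant step size stochastic approximation, smooth problems have a bias of the order of the step size, also when the noise is Markovian and depends on the parameter [3]. Non-smooth drifts can produce a bias of the order of its square root [18, 19]. The exponent $1/2$ in Theorem 2 is an instance of this known effect. What we add is its amplification by $\kappa$ within a jointly convex gradient system, and the proof that this amplification is impossible for a scalar parameter.

We borrow several tools. Synchronous coupling and Poisson correctors are standard in averaging. Lemma 7 follows from the local form of Prékopa's theorem due to Ball, Barthe and Naor [5]. The confined process in Section 4.3 is a form of umbrella sampling [15]. We compare it with its effective dynamics, in the sense of Legoll, Lelièvre and Olla [11, 12]. The final step is an iteration of De Giorgi type.

#### 3.1.1 Relation to interacting particle algorithms

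Consider $N$ accelerated latent chains, with independent Brownian motions:
$$d\theta_t=-\frac1N\sum_{i=1}^N\nabla_\theta U(\theta_t,X^i_t)\,dt+\sqrt{\frac2\beta}\,dW^0_t,\qquad dX^i_t=-\frac1\epsilon\nabla_xU(\theta_t,X^i_t)\,dt+\sqrt{\frac2\epsilon}\,dW^i_t. \tag{4}$$
The PGD diffusion is the case $(\epsilon,\beta)=(1,\infty)$, and the IPLA diffusion is the case $(\epsilon,\beta)=(1,N)$.

**Corollary 1.** *In the setting of Theorem 3, the worst-case stationary mean square error of (4) is $\asymp(d_\theta/\mu)(1/\beta+r/N)$ for every $N\ge1$.*

The worst-case error of the PGD and IPLA diffusions is thus of order $d_\theta/(\mu N)$. For IPLA the upper bound is due to [2]. The bound for PGD in [7] also controls the posterior approximation, and its particle term involves $\kappa$ and $d_x$.

Now take one chain with $\epsilon=1/N$ and $\beta\ge N$. Its worst-case error has the same order when $d_\theta=1$. When $d_\theta\ge2$ it is larger by a factor of order $\min\{\kappa,N\}$.

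## 4 Statement of assumptions and proofs

### 4.1 Assumptions

Write $z=(\theta,x)$. The class $\mathcal U(\mu,L,d_\theta)$ consists of the $C^1$ potentials satisfying the following two conditions.

**Assumption 1.** $|\nabla U(z)-\nabla U(\tilde z)|\le L|z-\tilde z|$ for all $z,\tilde z$.

**Assumption 2.** $\langle\nabla U(z)-\nabla U(\tilde z),z-\tilde z\rangle\ge\mu|z-\tilde z|^2$ for all $z,\tilde z$.

Together they imply the co-coercivity inequality
$$|\nabla U(z)-\nabla U(\tilde z)|^2\le L\langle\nabla U(z)-\nabla U(\tilde z),z-\tilde z\rangle. \tag{5}$$
We use the norm $|z|_\epsilon^2=|\theta|^2+\epsilon|x|^2$, and take all Brownian motions to be two-sided.

**Lemma 1.** *System (1) has a unique invariant law and a stationary solution $Z_t$ that is a function of the past Brownian increments. Inequality (2) holds. Let $\tilde Z$ be the stationary solution of a second system driven by the same Brownian motions.*

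*(a) If only $\beta$ is changed, to $\tilde\beta$, then $\mu\,\mathbb E|Z-\tilde Z|^2\le d_\theta(\beta^{-1/2}-\tilde\beta^{-1/2})^2$.*

*(b) If only $U$ is changed, to a strongly convex $\tilde U$ with Lipschitz gradient and $|\nabla U-\nabla\tilde U|\le\eta$, then $\mathbb E|Z-\tilde Z|^2\le\eta^2/\mu^2$.*

We make three reductions for the proof of Theorem 1.

1. The substitution $(z,t,\delta)\mapsto(\sqrt\mu z,\mu t,\mu\delta)$ preserves $\epsilon$, $\beta$ and $\kappa$, and multiplies $R$ by $\mu$. So we take $\mu=1$.
2. By Lemma 1(a), $R(U;\epsilon,\beta)^{1/2}\le R(U;\epsilon,\infty)^{1/2}+\sqrt{d_\theta/\beta}$. So we take $\beta=\infty$.
3. Convolution with a symmetric mollifier preserves both assumptions and approximates $U$ and $\nabla U$ uniformly. Then $G$ converges uniformly and $\theta^\star$ converges, and so does $R$, by Lemma 1(b). So we take $U$ smooth, with bounded derivatives of every order at least two.

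### 4.2 The estimate in arbitrary dimension

*Proof of Theorem 1(i).* For $\beta=1$ the invariant law is proportional to $e^{-U}$. Integration by parts gives
$$R(U;\epsilon,1)\le\mathbb E\langle\nabla G(\theta),\theta-\theta^\star\rangle=d_\theta .$$
Lemma 1(a) then gives $R(U;\epsilon,\infty)\le4d_\theta$. It remains to treat $\epsilon\kappa\le1$.

Let $Y$ be the stationary solution of the latent equation in (1) with $\theta$ frozen at $\theta^\star$, driven by the same $W^1$. Put $Z^\star=(\theta^\star,Y)$, $s=\nabla_\theta U(\theta^\star,\cdot)$ and
$$D=\mathbb E\langle\nabla U(Z)-\nabla U(Z^\star),Z-Z^\star\rangle\ge R(U;\epsilon,\infty).$$
Note that $\mathbb Es(Y)=\nabla G(\theta^\star)=0$. Apply Lemma 7 (Appendix A) to each coordinate of $\theta$. It gives a smooth Lipschitz vector field $\chi$ with
$$(\Delta_x-\nabla_xU(\theta^\star,\cdot)\cdot\nabla_x)\chi=-s,\qquad \mathbb E|\chi(Y)|^2\le\mathbb E\langle s(Y),\chi(Y)\rangle\le\kappa d_\theta .$$

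Stationarity of $|Z-Z^\star|_\epsilon^2$ gives $D=-\mathbb E\langle\theta-\theta^\star,s(Y)\rangle$. Stationarity of $\langle\theta-\theta^\star,\chi(Y)\rangle$ shows that this equals $\epsilon\,\mathbb E\langle\nabla_\theta U(Z),\chi(Y)\rangle$. Adding and subtracting $s(Y)$ and using (5), we obtain
$$D\le\epsilon\kappa d_\theta+\epsilon\sqrt{\kappa D}\sqrt{\kappa d_\theta}.$$
Hence $D\le(2\epsilon\kappa+\epsilon^2\kappa^2)d_\theta\le3\epsilon\kappa d_\theta$. ∎

### 4.3 The estimate for a scalar parameter

Let $d_\theta=1$. Set $\tau=(\theta-\theta^\star)/\sqrt\epsilon$ and $V(\tau,x)=U(\theta^\star+\sqrt\epsilon\,\tau,x)$, and measure time in units of $\epsilon$. The stationary process $Z=(\tau,X)$ then solves
$$d\tau_t=-\partial_\tau V(Z_t)\,dt,\qquad dX_t=-\nabla_xV(Z_t)\,dt+\sqrt2\,dW_t ,$$
and $V-(\epsilon\tau^2+|x|^2)/2$ is convex. The function $F(\tau)=-\log\int e^{-V(\tau,x)}dx$ satisfies $F'(0)=0$ and $F''\ge\epsilon$.

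We must prove $\mathbb E\tau^2\le C$. Put
$$m=\mathbb E\tau_0,\qquad\sigma^2=\mathbb E(\tau_1-\tau_0)^2 .$$
Replacing $\tau$ by $-\tau$ if necessary, we assume $m\ge0$.

**Lemma 2.** *We have $\operatorname{Var}\tau_0\le1$ and $\sigma^2\le18\,\mathbb E\min\{(\tau_1-\tau_0)^2,1\}$.*

So the task is to bound $m$. The argument of Section 4.2 involves the score $\partial_\tau V$, which is not controlled without $L$. We therefore replace the frozen process by one whose parameter is held in place by an explicit force.

Let $w$ be one of the convex functions
$$w(\tau)=\tfrac12(\tau-b)^2\ \text{ on }I=\mathbb R,\qquad\text{or}\qquad w(\tau)=-4\log\big[(\tau-b)(b+h-\tau)\big]\ \text{ on }I=(b,b+h). \tag{6}$$
Let $B$ be a Brownian motion independent of $W$. Define $\hat Z=(\hat\tau,\hat X)$ by
$$d\hat\tau_t=-\big(\partial_\tau V(\hat Z_t)+w'(\hat\tau_t)\big)dt+\sqrt2\,dB_t,\qquad d\hat X_t=-\nabla_xV(\hat Z_t)\,dt+\sqrt2\,dW_t .$$
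In the second case of (6), the distance to an endpoint behaves as a five-dimensional Bessel process with a locally bounded extra drift, so the endpoints are never reached.

The process $\hat Z$ is reversible for $\pi\propto e^{-V-w}$, whose $\tau$-marginal is $\nu\propto e^{-F-w}$. It is contractive, so as in Lemma 1 we can take it to be a stationary function of the past increments of $(B,W)$.

Put
$$\mathcal D_t=\langle\nabla V(Z_t)-\nabla V(\hat Z_t),Z_t-\hat Z_t\rangle\ge|X_t-\hat X_t|^2 .$$
Itô's formula gives
$$\tfrac12\,d|Z-\hat Z|^2=\big[-\mathcal D+(\tau-\hat\tau)w'(\hat\tau)+1\big]dt-\sqrt2\,(\tau-\hat\tau)\,dB. \tag{7}$$
Here the derivatives of $V$ occur only in $\mathcal D$, which has a sign. The quadratic choice of $w$ gives a first, rough bound.

**Lemma 3.** *We have $F'(m-3)<2$.*

From now on we use the second choice in (6). Call $I=(b,b+h)$ *admissible* if $h\le1$ and $I\subset[0,m-3]$. On such an interval $0\le F'\le2$.

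Let $P_t$ be the semigroup of $\hat Z$, and let $\mathbb E_W$ denote conditional expectation given the whole path of $W$. The next lemma says that $\hat\tau$ is nearly independent of $W$ wherever $F$ is nearly flat.

**Lemma 4.** *Let $I$ be admissible, and let $\varphi$ be a smooth function on $I$ with $\varphi,\varphi'\in L^2(\nu)$ and $\nu(\varphi)=0$. For all $T\ge0$,*
$$\big\|\mathbb E_W[P_T\varphi(\hat Z_0)]\big\|_{L^2}\le Ce^{-cT}\sqrt{F'(b+h)}\;\|\varphi'\|_{L^2(\nu)} .$$

Since $\tau$ is a function of $W$, this lets us exploit (7) in two ways. Taking its expectation gives the following bound.

**Lemma 5.** *For admissible $I$,*
$$\mathbb E\mathcal D_0+(m-b-h)F'(b)\le Ch^{-2}\sigma\sqrt{F'(b+h)} .$$

Taking its conditional expectation given $W$ shows that $\tau$ moves slowly if $F$ is flat near $0$, even when $m$ is far from $0$.

**Lemma 6.** *If $m\ge6$, then $\sigma^2\le CF'(3)$.*

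*Proof of Theorem 1(ii).* By Lemma 2 it suffices to bound $m$, and we may assume $m\ge7$. Lemmas 5 and 6 give a universal $C_0$ such that
$$(m-4)F'(b)\le C_0h^{-2}\sqrt{F'(3)F'(b+h)}\qquad\text{for }3\le b<b+h\le4 .$$
Since $F'(3)\ge3\epsilon>0$, we can define $g_j=F'(4-2^{-j})/F'(3)$. Put $A=4C_0/(m-4)$. Taking $b=4-2^{-j}$ and $h=2^{-j-1}$ gives $g_j\le A\,4^j\sqrt{g_{j+1}}$. Hence
$$1=g_0\le g_J^{\,2^{-J}}\prod_{j=0}^{J-1}(A\,4^j)^{2^{-j}} .$$
The numbers $g_J$ lie in $[1,F'(4)/F'(3)]$, so the first factor tends to $1$ as $J\to\infty$. The product tends to $16A^2$. Thus $A\ge1/4$, that is, $m\le4+16C_0$.

Finally, $R(U;\epsilon,\infty)=\epsilon\,\mathbb E\tau^2\le\epsilon(1+m^2)\le C\epsilon$. ∎

## 5 Examples

In the first two examples $\theta=(a,b)$. The parameter $a$ is stiff, so it follows the fluctuations of the latent variable. The parameter $b$ is soft, and a nonlinear coupling turns those fluctuations into a shift of its mean. By the rescaling of Section 4.1, Theorems 2 and 3 need only be proved for $\mu=1$.

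### 5.1 A model with Gaussian posteriors

*Proof of Theorem 2.* Let $k=\min\{(\kappa-3)/2,1/\epsilon\}\ge1$ and $\alpha=\epsilon k$. Then $\frac15\min\{1,\epsilon\kappa\}\le\alpha\le1$. For $a,b,x\in\mathbb R$, set
$$U(a,b,x)=\tfrac12(a^2+b^2+x^2)+\tfrac12(x-\sqrt k\,a)^2+\tfrac12(\sqrt k\,a-b)_+^2. \tag{8}$$
This function is $1$-strongly convex, and its gradient has Lipschitz constant at most $2k+3\le\kappa$. Up to a constant,
$$G(a,b)=\tfrac12(a^2+b^2)+\tfrac k4a^2+\tfrac12(\sqrt k\,a-b)_+^2 ,$$
so $\theta^\star=0$.

*Step 1: the diffusion with $\beta=\infty$.* Put $u=\sqrt k\,a$ and $q=(u-b)_+$. With time in units of $\epsilon$,
$$du=-\alpha\big[(1+\tfrac1k)u-x+q\big]dt,\qquad db=-\epsilon(b-q)\,dt,\qquad dx=-(2x-u)\,dt+\sqrt2\,dW .$$
The combination $\xi=u+\alpha x/2$ satisfies
$$d\xi=-\alpha H\,dt+\frac{\alpha}{\sqrt2}\,dW,\qquad H=(\tfrac12+\tfrac1k)u+q. \tag{9}$$

In stationarity $b$ is a weighted average of past values of $q$. Hence $b\ge0$ and $M:=\mathbb Eb=\mathbb Eq$. From $u_+\le b+q$ we get $\mathbb Eu_+\le2M$, and from $\mathbb EH=0$ we get $-\mathbb Eu\le2M$. Therefore
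$$\mathbb E|u|\le6M,\qquad\mathbb E|H|\le10M .$$
The variable $x$ is the sum of a centred Gaussian of variance at most $1$ and a weighted average of past values of $u/2$. So $\mathbb E|x|\le1+3M$, and $2\,\mathbb E|\xi|\le15M+\alpha$.

Integrate (9) over $[0,\ell]$ and use $\mathbb E|W_\ell-W_0|=\sqrt{2\ell/\pi}$. The triangle inequality gives
$$\alpha\sqrt{\ell/\pi}\le2\,\mathbb E|\xi|+\alpha\ell\,\mathbb E|H|\le15M+\alpha+10\alpha\ell M .$$
For any $\ell\in[4\pi/\alpha,13/\alpha]$ this yields $2\sqrt\alpha\le145M+\sqrt\alpha$. Thus $M\ge\sqrt\alpha/145$.

*Step 2: general $d_\theta$ and $\beta$.* Take the sum of $\lfloor d_\theta/2\rfloor\ge d_\theta/3$ copies of (8) in separate variables. If $d_\theta$ is odd, add $\theta_{d_\theta}^2/2$. Since $145\sqrt{15}<600$, the claim holds for $\beta=\infty$. Lemma 1(a) extends it to finite $\beta$.

*Step 3: SFLA.* In the coordinates $(\theta,\sqrt\epsilon x)$, the deterministic part of the scheme is a gradient step for a convex function. Its gradient is $5/\epsilon$-Lipschitz, because $k\le1/\epsilon$. By co-coercivity, for $\delta\le\epsilon/5$ this step $\Phi$ satisfies
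$$|\Phi(z)-\Phi(\tilde z)|_\epsilon^2\le|z-\tilde z|_\epsilon^2-\delta\langle\nabla U(z)-\nabla U(\tilde z),z-\tilde z\rangle\le|z-\tilde z|_\epsilon^2-\delta|z-\tilde z|^2 .$$
So the chain has a unique invariant law. The parameter noise adds $2\delta d_\theta/\beta$ to the expected squared distance at each step. Hence the stationary chains for $\beta$ and for $\infty$, driven by the same latent noise, satisfy $\mathbb E|Z-\tilde Z|^2\le2d_\theta/\beta$.

For $\beta=\infty$, Step 1 applies with sums in place of integrals. In the rescaled time the step is $\delta'=\delta/\epsilon\le1/5$. The weights in both averages remain nonnegative, and the Gaussian part of $x$ has variance $1/(2-2\delta')\le1$. The interval $[4\pi/\alpha,13/\alpha]$ is longer than $1/5$, so it contains a multiple of $\delta'$. ∎

### 5.2 A smooth model

*Proof of Proposition 1.* For $\eta\in[0,1/2]$ let
$$U_\eta(a,b,x)=\tfrac12(a^2+b^2+x^2)+\tfrac12(x-a/\sqrt\epsilon)^2+\eta\sin b\cos x .$$
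The gradient of $\sin b\cos x$ has norm at most $1$, and its Hessian has operator norm at most $1$. So $U_\eta$ lies in the stated class. By Lemma 1(a) it suffices to treat $\beta=\infty$.

For $\eta=0$, the stationary solution has $b=0$, and $(u,x)=(a/\sqrt\epsilon,x)$ is a centred Gaussian. With $p=1+\epsilon$, stationarity of $u^2$, $x^2$ and $ux$ gives
$$\mathbb Eux=p\,\mathbb Eu^2,\qquad2\,\mathbb Ex^2=1+\mathbb Eux,\qquad(p+2)\,\mathbb Eux=\mathbb Ex^2+\mathbb Eu^2 .$$
Hence $\mathbb Eux=(2p+3-2/p)^{-1}\ge1/6$. It follows that $\mathbb Ex^2\ge7/12$ and $\mathbb E\cos x\le e^{-7/24}$.

For $\eta>0$, stationarity of $b$ and Lemma 1(b) give
$$\mathbb Eb=-\eta\,\mathbb E[\cos b\cos x]\ge-\eta e^{-7/24}-\eta^2 .$$

The symmetry $(a,x)\mapsto(-a,-x)$ forces $a^\star=0$. So the posterior at $\theta^\star$ is proportional to $\exp(-x^2-\eta\sin b^\star\cos x)$, and $b^\star$ equals $-\eta\cos b^\star$ times the posterior mean of $\cos x$. Thus $|b^\star|\le\eta$ and $b^\star=-\eta e^{-1/4}+O(\eta^3)$. We conclude that
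$$\mathbb Eb-b^\star\ge\eta\,(e^{-1/4}-e^{-7/24})-C\eta^2 .$$
A small universal choice of $\eta$ completes the proof. ∎

### 5.3 Gaussian models and the worst case

*Proof of Theorem 3.* The upper bound is Theorem 1. Let $S$ be the supremum in (3). The potential $(|\theta|^2+x^2)/2$ shows that $S\ge d_\theta/\beta$.

For $d_\theta=1$, take $U=\frac12(\theta^2+x^2)+\frac12(x-\theta)^2$, which has $L=3$. Let $\beta=\infty$. Stationarity of $\theta^2$ gives $\mathbb E\theta x=2\,\mathbb E\theta^2$. Stationarity of $(\theta+\epsilon x/2)^2$ gives $\mathbb E[\theta(\theta+\epsilon x/2)]=\epsilon/6$. So
$$R(U;\epsilon,\infty)=\frac{\epsilon}{6(1+\epsilon)}\ge\frac\epsilon{12}.$$

Together with Theorem 2, this provides in every dimension a potential with $R(U;\epsilon,\infty)\ge c\,d_\theta r$. Lemma 1(a) gives $\sqrt S\ge\sqrt{c\,d_\theta r}-\sqrt{d_\theta/\beta}$. Since $S\ge d_\theta/\beta$, we get $2\sqrt S\ge\sqrt{c\,d_\theta r}$. ∎

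*Proof of Corollary 1.* We use a rescaling of the kind employed in [2]. Put $\vartheta=\sqrt N\theta$ and $U_N(\vartheta,x^1,\dots,x^N)=\sum_iU(\vartheta/\sqrt N,x^i)$. Then $U_N\in\mathcal U(\mu,L,d_\theta)$, and its marginal likelihood is maximised at $\sqrt N\theta^\star$. System (4) becomes (1) for $U_N$ at inverse temperature $\beta/N$. Theorem 1 does not depend on the latent dimension, so it gives the upper bound.

In the examples used for Theorem 3, $\theta^\star=0$, and $\nabla U$ is affine in $x$ and positively homogeneous of degree one. For them, $(\sqrt N\theta,N^{-1/2}\sum_iX^i)$ solves (1) for $U$ itself at inverse temperature $\beta/N$. This gives the lower bound. ∎

## 6 Conclusions

For strongly convex potentials with Lipschitz gradient, the scale separation that the slow-fast diffusion needs in the worst case depends on whether there is one parameter or several. With one, it is independent of the conditioning and of the latent dimension. With two or more, $\epsilon$ must shrink in proportion to $1/\kappa$, a cost that the PGD and IPLA diffusions do not incur.

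Our examples rely on a stiff and a soft parameter sharing one time scale. It remains open whether a suitable preconditioning of the parameter equation can remove the factor $\kappa$ for the whole class.

## Appendix A Lemmas

### A.1 Prékopa's inequality with a remainder

We use the following facts from [4]. Let $p\propto e^{-\phi}$, where $\phi$ is smooth with bounded Hessian and $\nabla^2\phi\succeq\mathrm{Id}$, and let $\mathcal L=\Delta-\nabla\phi\cdot\nabla$.

- The Poincaré inequality $\operatorname{Var}_pf\le\int|\nabla f|^2dp$ holds.
- The semigroup $e^{t\mathcal L}$ contracts Lipschitz constants by the factor $e^{-t}$.
- For $f$ in the domain of $\mathcal L$, Bochner's formula gives $\int(\mathcal Lf)^2dp\ge\int\langle\nabla^2\phi\,\nabla f,\nabla f\rangle\,dp$.

**Lemma 7** (cf. [5]). *Let $V$ be smooth on $\mathbb R\times\mathbb R^{d_x}$ with bounded Hessian, and let $V-|x|^2/2$ be convex. Put*
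$$F(\tau)=-\log\int e^{-V}dx,\qquad p_\tau=e^{F(\tau)-V(\tau,\cdot)},\qquad s=\partial_\tau V-F' .$$
*For each $\tau$ there is a smooth Lipschitz function $\chi$, centred under $p_\tau$, with $(\Delta_x-\nabla_xV\cdot\nabla_x)\chi=-s$. The quantity $\gamma(\tau)=\int|\nabla\chi|^2dp_\tau=\int s\chi\,dp_\tau$ satisfies*
$$\int\chi^2dp_\tau\le\gamma(\tau)\le F''(\tau)\le\sup\partial_\tau^2V .$$
*Moreover, $\big|\int sf\,dp_\tau\big|\le\sqrt{\gamma(\tau)}\,\|\nabla f\|_{L^2(p_\tau)}$ for all $f\in H^1(p_\tau)$.*

*Proof.* Fix $\tau$ and let $\mathcal L=\Delta_x-\nabla_xV\cdot\nabla_x$. The function $s$ is centred and Lipschitz, so $\chi=\int_0^\infty e^{t\mathcal L}s\,dt$ is a centred Lipschitz solution. It is smooth by elliptic regularity. The Poincaré inequality gives $\int\chi^2dp_\tau\le\gamma$. The last claim follows from $\int sf\,dp_\tau=\int\nabla\chi\cdot\nabla f\,dp_\tau$.

Differentiating $F$ twice gives $F''=\int\partial_\tau^2V\,dp_\tau-\int s^2dp_\tau$, which proves the upper bound on $F''$. Put $v=-\nabla\chi$. Integration by parts and Bochner's formula give, respectively,
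$$\int s^2dp_\tau=-\int v\cdot\nabla_x\partial_\tau V\,dp_\tau,\qquad\int s^2dp_\tau\ge\int\langle\nabla_x^2V\,v,v\rangle\,dp_\tau .$$
Writing $-\int s^2=-2\int s^2+\int s^2$, we obtain
$$F''\ge\int\big\langle\nabla^2V\,(1,v),(1,v)\big\rangle\,dp_\tau\ge\int|v|^2dp_\tau=\gamma.\qquad∎$$

## Appendix B Proofs

### B.1 Proof of Lemma 1

Two solutions of (1) with the same noise satisfy
$$\tfrac12\tfrac{d}{dt}|Z-\tilde Z|_\epsilon^2=-\langle\nabla U(Z)-\nabla U(\tilde Z),Z-\tilde Z\rangle\le-\mu|Z-\tilde Z|^2\le-\mu|Z-\tilde Z|_\epsilon^2. \tag{10}$$
The drift of $\frac12|Z-z^\dagger|_\epsilon^2$ is at most $-\mu|Z-z^\dagger|^2+d_\theta/\beta+d_x$, so second moments stay bounded.

Solutions started at time $-T$ therefore converge in $L^2$, as $T\to\infty$, to a stationary function of the past increments. By (10) its law is the only invariant one. It satisfies $\mu\,\mathbb E|Z-z^\dagger|^2\le d_\theta/\beta+d_x$. Combining this with (10) gives (2).

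Solutions constructed in this way from the same Brownian motions are jointly stationary. So the expected drift of $\frac12|Z-\tilde Z|_\epsilon^2$ is zero. In case (a) this drift is at most
$$-\mu|Z-\tilde Z|^2+d_\theta(\beta^{-1/2}-\tilde\beta^{-1/2})^2 .$$
In case (b) it is at most $-\mu|Z-\tilde Z|^2+\eta|Z-\tilde Z|$. Both claims follow. ∎

### B.2 Proof of Lemma 2

Start the process at time $-T$, and let $\tilde Z$ be obtained by replacing $dW$ with $dW+f\,dt$. Then
$$\tfrac{d}{dt}|\tilde Z-Z|^2\le-2|\tilde X-X|^2+2\sqrt2\,\langle\tilde X-X,f\rangle\le|f|^2 .$$
So the Malliavin derivative of $\tau_t$ has norm at most $1$, and this bound passes to the limit $T\to\infty$. The Gaussian Poincaré inequality $\operatorname{Var}\Psi\le\mathbb E\|D\Psi\|^2$ (see [6]) gives $\operatorname{Var}\tau_0\le1$. Hence $\sigma^2\le4$.

Let $\Delta=\tau_1-\tau_0$ and $p=\mathbb P(|\Delta|>1)$, so that $p\le\mathbb E\min\{\Delta^2,1\}$. If $p\ge1/2$, then $\sigma^2\le8p$.

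Otherwise put $\Psi=(|\Delta|-1)_+$. The chain rule gives $\operatorname{Var}\Psi\le4p$. Also $(\mathbb E\Psi)^2\le p\,\mathbb E\Psi^2\le\frac12\mathbb E\Psi^2$. So $\mathbb E\Psi^2\le8p$, and we conclude from $\Delta^2\le2\min\{\Delta^2,1\}+2\Psi^2$. ∎

### B.3 Proof of Lemma 3

Take $w=\frac12(\tau-b)^2$ with $b=m-1$, and put $\hat m=\mathbb E\hat\tau$. Taking expectations in (7),
$$0\le\mathbb E\mathcal D_0=1+\operatorname{Cov}(\tau,\hat\tau)-\operatorname{Var}\hat\tau-(m-\hat m)(b-\hat m).$$
By Lemma 2, $\operatorname{Cov}(\tau,\hat\tau)-\operatorname{Var}\hat\tau\le\frac14\operatorname{Var}\tau\le\frac14$. So $(m-\hat m)(b-\hat m)\le5/4$.

Suppose $F'(m-3)\ge2$. Then the minimiser $\tau^\circ$ of the $1$-strongly convex function $F+w$ is at most $m-3$. Integration by parts gives
$$\mathbb E(\hat\tau-\tau^\circ)^2\le\mathbb E\big[(\hat\tau-\tau^\circ)(F+w)'(\hat\tau)\big]=1 .$$
So $\hat m\le m-2$, and $(m-\hat m)(b-\hat m)\ge2$. This is a contradiction. ∎

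### B.4 Proof of Lemma 4

Put $\Gamma=F'(b+h)\le2$. Norms and inner products are those of $L^2(\pi)$. By Lemma 7,
$$\int_I\gamma\,d\tau\le F'(b+h)-F'(b)\le\Gamma. \tag{11}$$
The function $F$ varies by at most $2$ on $I$. So, with $y=(\tau-b)/h$, the density of $\nu$ satisfies $\nu(\tau)\asymp h^{-1}y^4(1-y)^4$. Consequently
$$\min\{\nu((b,\tau)),\nu((\tau,b+h))\}\le C\nu(\tau),\qquad\|w'\|\le Ch^{-1},\qquad\|w''\|\le Ch^{-2}. \tag{12}$$
Because the density vanishes to fourth order at the endpoints, truncation and cut-off show that smooth compactly supported functions are dense in $H^1(\nu)$ and in $H^1(\pi)$.

The semigroup $P_t$ has Dirichlet form $\|\nabla f\|^2$ on $H^1(\pi)$. Let $\bar{\mathcal L}\psi=(\nu\psi')'/\nu$ be the self-adjoint operator with form $\|\psi'\|^2$ on $H^1(\nu)$.

*Step 1: comparison of the two forms.* Let $\psi$ be in the domain of $\bar{\mathcal L}$ and put $g=-\bar{\mathcal L}\psi$. The function $\nu\psi'$ has limits at both endpoints. These limits vanish, because $\psi'\in L^2(\nu)$ and $1/\nu$ is not integrable there. Thus
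$$\nu(\tau)\psi'(\tau)=-\int_b^\tau g\,d\nu=\int_\tau^{b+h}g\,d\nu .$$
Cauchy–Schwarz and (12) give $\nu(\tau)\psi'(\tau)^2\le C\|g\|^2$. Conversely, for any centred $g\in L^2(\nu)$, the displayed formula defines an element $\psi$ of the domain with $-\bar{\mathcal L}\psi=g$. Using (11), we get
$$\|\psi'\|\le C\|g\|,\qquad\int\gamma\,\psi'^2\,d\nu\le C\Gamma\|g\|^2. \tag{13}$$

We have $\pi=\nu(\tau)p_\tau(x)$ and $\partial_\tau p_\tau=-sp_\tau$. For smooth compactly supported $f$, integration by parts in $\tau$ gives
$$\langle\psi',\partial_\tau f\rangle+\langle\bar{\mathcal L}\psi,f\rangle=\int\psi'sf\,d\pi .$$
By the last claim of Lemma 7 and (13),
$$\big|\langle\psi',\partial_\tau f\rangle+\langle\bar{\mathcal L}\psi,f\rangle\big|\le C\sqrt\Gamma\,\|\bar{\mathcal L}\psi\|\,\|\nabla_xf\|. \tag{14}$$
By density, (14) holds for all $f\in H^1(\pi)$.

*Step 2: a universal spectral gap.* Let $f\in H^1(\pi)$ be centred. Put $g(\tau)=\int f\,dp_\tau$ and solve $-\bar{\mathcal L}\psi=g$. By (13), (14) and $\Gamma\le2$,
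$$\|g\|^2=\langle g,f\rangle\le C\|g\|\,\|\nabla f\| .$$
The Poincaré inequality for $p_\tau$ gives $\|f-g\|\le\|\nabla_xf\|$. Hence $\lambda\|f\|^2\le\|\nabla f\|^2$ for a universal $\lambda>0$. Restricting to functions of $\tau$ shows that $\bar{\mathcal L}$ also has spectral gap at least $\lambda$.

*Step 3: comparison of the semigroups.* Let $u_t=P_t\varphi$, $\bar u_t=e^{t\bar{\mathcal L}}\varphi$ and $f_t=u_t-\bar u_t$. Then $f_t$ is centred, $f_0=0$ and $\nabla_xf_t=\nabla_xu_t$. For $t>0$,
$$\tfrac12\tfrac d{dt}\|f_t\|^2=-\|\nabla f_t\|^2-\langle\bar u_t',\partial_\tau f_t\rangle-\langle\bar{\mathcal L}\bar u_t,f_t\rangle .$$
By (14) and Young's inequality,
$$\tfrac d{dt}\|f_t\|^2+\|\nabla f_t\|^2\le C\Gamma\|\bar{\mathcal L}\bar u_t\|^2 .$$
Multiply by $e^{\lambda t/2}$, integrate, and use Step 2. This gives
$$\frac12\int_0^\infty e^{\lambda t/2}\|\nabla f_t\|^2dt\le C\Gamma\int_0^\infty e^{\lambda t/2}\|\bar{\mathcal L}\bar u_t\|^2dt\le C\Gamma\|\varphi'\|^2 .$$
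The last inequality is the spectral theorem, since $\int_0^\infty\omega^2e^{(\lambda/2-2\omega)t}dt\le\omega$ for $\omega\ge\lambda$. Therefore
$$\int_T^\infty\|\nabla_xu_t\|^2dt\le Ce^{-\lambda T/2}\,\Gamma\,\|\varphi'\|^2. \tag{15}$$

*Step 4: conditioning on $W$.* By parabolic regularity, $u$ is smooth for positive times. For $T,S>0$, Itô's formula gives
$$u_T(\hat Z_0)=u_{T+S}(\hat Z_{-S})+\sqrt2\int_{-S}^0\partial_\tau u_{T-t}(\hat Z_t)\,dB_t+\sqrt2\int_{-S}^0\nabla_xu_{T-t}(\hat Z_t)\cdot dW_t ,$$
with square-integrable integrands.

The process $B$ remains a Brownian motion when the whole path of $W$ is added to the filtration. So $\mathbb E_W$ annihilates the first integral. Also $\|u_{T+S}\|\to0$ as $S\to\infty$. Hence
$$\big\|\mathbb E_W[u_T(\hat Z_0)]\big\|_{L^2}^2\le2\int_T^\infty\|\nabla_xu_t\|^2dt .$$
Now apply (15). The case $T=0$ follows by continuity in $L^2$. ∎

### B.5 Proof of Lemma 5

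Integration by parts gives $\mathbb E[(m-\hat\tau)(F+w)'(\hat\tau)]=-1$. Taking expectations in (7), we therefore find
$$\mathbb E\mathcal D_0+\mathbb E\big[(m-\hat\tau_0)F'(\hat\tau_0)\big]=\mathbb E[\tau_0\,\varphi(\hat\tau_0)],\qquad\varphi=w'-\nu(w').$$
The second term on the left is at least $(m-b-h)F'(b)$.

On the right, telescope and use the Markov property of $\hat Z$ in the filtration of $(B,W)$:
$$\mathbb E[\tau_0\varphi(\hat\tau_0)]=\sum_{j=0}^{J-1}\mathbb E\big[(\tau_{-j}-\tau_{-j-1})\,P_j\varphi(\hat Z_{-j})\big]+\mathbb E\big[\tau_{-J}\,P_J\varphi(\hat Z_{-J})\big].$$
The process $\tau$ is a function of $W$, so each second factor may be replaced by its conditional expectation $\mathbb E_W$. By Lemma 4, stationarity and (12), the $j$th term is at most $C\sigma e^{-cj}h^{-2}\sqrt{F'(b+h)}$. Likewise, the remainder tends to $0$ as $J\to\infty$. Summing over $j$ proves the claim. ∎

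### B.6 Proof of Lemma 6

Put $\Gamma=F'(3)\le2$. Let $I$ be either $(0,1)$ or $(2,3)$. Both intervals are admissible. Let $a$ be the mean of $\nu$ and $v\le1/4$ its variance. Set
$$y=\tau-a,\qquad\hat y=\hat\tau-a,\qquad\psi(\tau)=\sqrt{1+y^2},\qquad Q_t=1-v+\mathbb E_W|Z_t-\hat Z_t|^2 .$$
Since $|\hat y|\le1$, we have $Q\ge\frac34+(|y|-1)_+^2$. Hence $1+|y|\le C\sqrt Q$.

*Step 1: the error terms.* Define
$$\rho_t=|\mathbb E_W\hat y_t|+|\mathbb E_W(\hat y_t^2-v)|+|\mathbb E_Ww'(\hat\tau_t)|+|\mathbb E_W(1-\hat y_tw'(\hat\tau_t))| .$$
The four functions of $\hat\tau$ appearing here have $\nu$-means $0$, $0$, $-\nu(F')$ and $\nu(\hat yF')$, the last two by integration by parts. Each mean is at most $\Gamma$ in absolute value. By (12), the derivatives of these functions have $L^2(\nu)$-norm at most $C$. Lemma 4 with $T=0$ therefore gives $\mathbb E\rho_t^2\le C\Gamma$.

*Step 2: $\psi(\tau_t)$ moves slowly.* Since $y$ is a function of $W$,
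$$Q-\psi(\tau)^2=-2y\,\mathbb E_W\hat y+\mathbb E_W(\hat y^2-v)+\mathbb E_W|X-\hat X|^2 .$$
Divide by $\sqrt Q+\psi\ge\max\{1,|y|\}$ and use $|X-\hat X|^2\le\mathcal D$. This gives
$$|\sqrt{Q_t}-\psi(\tau_t)|\le2\rho_t+\mathbb E_W\mathcal D_t. \tag{16}$$

Next apply $\mathbb E_W$ to the integrated form of (7). The stochastic integral vanishes, as in Step 4 of Section B.4. So $Q$ has an absolutely continuous version, with
$$\tfrac12\dot Q=-\mathbb E_W\mathcal D+y\,\mathbb E_Ww'(\hat\tau)+\mathbb E_W(1-\hat yw'(\hat\tau))$$
for almost every $t$. Thus
$$\big|\tfrac d{dt}\sqrt{Q_t}\big|\le C(\rho_t+\mathbb E_W\mathcal D_t). \tag{17}$$

By (16) and (17), $|\psi(\tau_1)-\psi(\tau_0)|\le S_1+S_2$, where
$$S_1=C\Big(\rho_0+\rho_1+\int_0^1\rho_t\,dt\Big),\qquad S_2=C\,\mathbb E_W\Big(\mathcal D_0+\mathcal D_1+\int_0^1\mathcal D_t\,dt\Big).$$
Step 1 gives $\mathbb ES_1^2\le C\Gamma$, and Lemma 5 gives $\mathbb ES_2\le C\sigma\sqrt\Gamma$. Since $\min\{(S_1+S_2)^2,1\}\le2S_1^2+2S_2$,
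$$\mathbb E\min\{|\psi(\tau_1)-\psi(\tau_0)|^2,1\}\le C(\Gamma+\sigma\sqrt\Gamma). \tag{18}$$

*Step 3: recovering $\tau$.* Let $\psi_1,\psi_2$ correspond to the two intervals, with centres $a_1\in(0,1)$ and $a_2\in(2,3)$. We claim that for all real $p<q$,
$$\min\{q-p,1\}\le C\big(|\psi_1(q)-\psi_1(p)|+|\psi_2(q)-\psi_2(p)|\big). \tag{19}$$
The derivative of $\psi_1-\psi_2$ is positive on $\mathbb R$ and at least $c$ on $[-2,5]$. If $[p,q]$ meets $[-1,4]$, then it contains a subinterval of $[-2,5]$ of length $\min\{q-p,1\}$, and (19) follows. Otherwise $\psi_1'$ has constant sign and modulus at least $1/\sqrt2$ on $[p,q]$, and (19) follows again.

Combining Lemma 2, (19) and (18) gives $\sigma^2\le C(\Gamma+\sigma\sqrt\Gamma)$. Hence $\sigma^2\le C\Gamma$. ∎
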